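# A Phase Transition in the Regret of Bayesian Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy Bayesian optimization (BO) on the $d$-dimensional unit sphere under a Matérn-$\nu$ prior, and ask how the optimal expected regret depends jointly on $d$ and the horizon $T$. For every $\nu\ne2$, we bound it by $C_d\sqrt{T\log T}$ for all $T$, and we show that the growth of the best prefactor $C_d$ changes abruptly at $\nu=2$. For $\nu<2$, it is at most quasi-polynomial, $C_d\le\exp(O(\log^2 d))$. For $\nu>2$ and any sufficiently small constant lengthscale, matching upper and lower bounds give $C_d=\exp(d^{1/(1+\nu)+o(1)})$. Thus the cost of dimension is subexponential in both regimes, and the rough Matérn-1/2 and Matérn-3/2 priors are far easier to optimize in high dimension than the smoother Matérn-5/2 prior.

## 1 Introduction

In Bayesian optimization, an unknown function $f$ is modeled as a Gaussian process (GP) and maximized through noisy queries at points $x_1,x_2,\dots$. A standard performance measure is the cumulative regret
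$$R_T=\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).\tag{1}$$
For the Matérn-$\nu$ kernel, the information-gain analysis of GP-UCB gives regret $T^{\frac{\nu+d}{2\nu+d}}$ up to logarithmic factors (Srinivas et al., 2010; Vakili et al., 2021). This suggests that smoothness helps, and that learning takes a time exponential in $d$.

Scarlett (2018) showed that this rate is not optimal. For $d=1$ and $\nu>2$, the regret lies between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. That paper ends with the problem of the joint dependence on $T$ and $d$. Its methods would give a prefactor exponential or worse in $d$ in the upper bound, and constant in $d$ in the lower bound.

We address this problem on the sphere. For $\nu>2$, the prefactor turns out to be neither polynomial nor exponential. Moreover, the condition $\nu>2$, which appears technical in one dimension, marks a phase transition whose *rough* side is the easy one.

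### 1.1 Related Work

Iwazaki (2025) proved $\widetilde O(\sqrt T)$ regret with high probability for GP-UCB in fixed dimension, when $2\nu+d\le\nu^2$. Takeno & Iwazaki (2026) treated Thompson sampling and relaxed the smoothness condition. These analyses use quadratic behavior near the maximizer, through constants whose dependence on $d$ is not quantified. For rough paths, Wang et al. (2022) obtained $\widetilde\Theta(\sqrt T)$ regret for one-dimensional Brownian motion, and Shekhar & Javidi (2018) gave bounds in terms of a random near-optimality dimension. Wüthrich et al. (2021) bounded the fraction of the maximum that is attainable in large domains. For lower bounds in the non-Bayesian RKHS setting, see Scarlett et al. (2017) and, on the sphere, Iwazaki (2026).

An isotropic GP on a high-dimensional sphere is also a spherical spin glass. Subag (2021) gave an efficient algorithm reaching any fixed fraction of the maximum under full replica symmetry breaking. Huang & Sellke (2022) and Benning & Döring (2026) analyzed stable algorithms and gradient algorithms, respectively. Here we count only queries, allow arbitrary algorithms, and seek vanishing additive error. The replica picture of random potentials (e.g., Fyodorov & Sommers, 2007) guided our intuition, but is not used in the proofs.

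Several of our tools have antecedents. Elimination in epochs follows de Freitas et al. (2012) and Scarlett (2018), and the latter also uses a genie in its lower bound. Probing near-maximizers with an independent copy of the field comes from work on multiple peaks (Chatterjee, 2014; Ding et al., 2015, Lemma 2.3). We combine it with the Wills functional (Vitale, 1996). Averaging a field over many separated points to gain concentration is an idea of Subag (2024). Our sampling design is D-optimal (Kiefer & Wolfowitz, 1960), and the clustering in our lower bound is an overlap gap in the sense of Gamarnik (2021).

### 1.2 Our Results and Their Implications

Let $R_T^*$ be the smallest expected regret of any algorithm, and let $C_d=\sup_{T\ge2}R_T^*/\sqrt{T\log T}$.

**Main Results (Informal).** *Fix the smoothness, lengthscale and noise level. If $\nu<2$, then $C_d\le\exp(O(\log^2d))$. If $\nu>2$, then $C_d\le\exp(d^{1/(1+\nu)+o(1)})$, with equality when the lengthscale is below a constant depending only on $\nu$.*

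We highlight some consequences:

- For $\nu>2$, we determine the growth exponent of $\log C_d$. In particular, no bound of the form $\mathrm{poly}(d,\log T)\sqrt T$ holds in general.
- For $\nu<2$, these are to our knowledge the first $\widetilde O(\sqrt T)$ bounds beyond one dimension, even for fixed $d$. All our bounds hold in expectation over the prior, with no assumptions on the sample path.
- Smoothness can hurt severely. Take a small constant lengthscale and $T=\lceil\exp(\log^3d)\rceil$. For $\nu\in\{\frac12,\frac32\}$, the regret per round $R_T^*/T$ vanishes faster than any power of $d$. For $\nu=\frac52$, it diverges as $d^{1/2-o(1)}$.
- The same separation holds for simple regret. Expected error $1/d$ takes $d^{O(\log d)}$ queries for $\nu<2$, and $\exp(d^{2/7+o(1)})$ queries for $\nu=\frac52$ at small lengthscales. This follows by returning a random query, and by noting that our lower bound applies to each query separately.

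Sections 3 and 4 contain the formal statements.

## 2 Problem Setup

### 2.1 Bayesian Optimization

The domain is $D=\{x\in\mathbb R^{d+1}:\|x\|=1\}$ with $d\ge2$. The function $f$ is a centered GP with kernel
$$k(x,y)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}\|x-y\|}{\ell}\Big)^\nu\mathcal K_\nu\Big(\frac{\sqrt{2\nu}\|x-y\|}{\ell}\Big),$$
where $\mathcal K_\nu$ is the modified Bessel function of the second kind. A query at $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. Algorithms may be randomized, and they know $(T,\nu,\ell,\sigma)$. We set $R_T^*=\inf\mathbb E[R_T]$, where the expectation includes $f$.

Fixing $\ell$ keeps the diameter of $D$ at a constant number of lengthscales. The $\sqrt d$ lengthscale scaling used on cubes has the same effect (Hvarfner et al., 2024).

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $(\nu,\ell,\sigma)$, **never on $d$ or $T$**. Maximizers and nets are chosen by fixed measurable rules, and $x^*$ denotes the maximizer of $f$.

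### 2.2 Technical Preliminaries

We use the geodesic distance $\mathrm{dist}$, with closed balls $B(x,\rho)$. Let $N_\rho(A)$ be the largest size of a $\rho$-separated subset of $A$. Comparing volumes gives, for $\rho\le w$,
$$N_\rho(B(x,w))\le(3w/\rho)^d,\qquad N_\rho(B(x,w))\ge(w/2\rho)^d\quad\text{if }w\le1.\tag{2}$$
We also write
$$A_\epsilon(h)=\{x:h(x)\ge\max h-\epsilon\},\qquad\alpha=\min\{\nu,2\},\qquad\psi(\tau)=\frac{\tau}{\sqrt{d+\tau}}.$$
The function $\psi$ is increasing, and $\psi(b\tau)\ge b\psi(\tau)$ for $b\le1$.

We rely on three classical facts about bounded separable GPs (Adler & Taylor, 2007, Chapters 1–2).

- **(G1) Borell–TIS.** If all variances are at most $v$, then the supremum deviates from its mean by at least $z$ in a given direction with probability at most $e^{-z^2/(2v)}$. The process need not be centered.
- **(G2) Sudakov–Fernique.** Of two processes with the same mean function, the one with larger $L^2$ increments has the larger expected supremum.
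- **(G3) Dudley.** Suppose that a centered process is indexed by a set of bounded diameter in $\mathbb R^{O(d)}$ and is Hölder continuous in $L^2$, with constants independent of $d$. Then its expected supremum is $O(\sqrt d)$.

**Decomposition into levels.** The Matérn kernel is the scale mixture
$$k(x,y)=\mathbb E\,e^{-S\|x-y\|^2/2}=\mathbb E\,e^{\mathrm i\langle\omega,x-y\rangle},\tag{3}$$
where $S$ has density proportional to $s^{-\nu-1}e^{-\nu/(\ell^2s)}$, and $\omega\sim N(0,S\mathbf I)$ given $S$. Let level $0$ be the event $S\le1$, and level $j\ge1$ the event $4^{j-1}<S\le4^j$. Let $s_j^2$ be the probability of level $j$, and let $k_j$ be the kernel (3) conditioned on it. With $r_j=2^{-j}$, we obtain
$$f=\sum_{j\ge0}s_jg_j,\qquad s_j\asymp r_j^\nu,\tag{4}$$
where the $g_j$ are independent, smooth, unit-variance GPs with kernels $k_j$. For points at distance $\rho$,
$$c\min\{1,\rho/r_j\}\le\|g_j(x)-g_j(y)\|_{L^2}\le\rho/r_j,\qquad 0\le k_j(x,y)\le e^{-c\rho^2/r_j^2}.\tag{5}$$

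Define $\phi_j(z)=|g_j(z)|+r_j^2\|\nabla^2g_j(z)\|_{\rm op}$. Here $\nabla^2g(z)[v,v]=\partial_v^2g(z)-\partial_zg(z)$ is the second derivative along the great circle with unit tangent $v$. By (3), both $g_j(z)$ and $r_j^2\nabla^2g_j(z)[v,v]$ have bounded variance and are $L^2$-Lipschitz in $(z/r_j,v)$. The constants are free of $d$, because they involve only moments of one-dimensional marginals of $\omega$.

Consequently, if $q\ge d$ and a fixed set $V$ is covered by at most $e^q$ balls of radius $r_j$, then (G1), (G3) and a union bound give
$$\mathbb P\Big[\sup_V\phi_j>C\sqrt q\Big]\le e^{-q}.\tag{6}$$
In particular, (4) converges uniformly, it converges in $C^2$ if $\nu>2$, and $\mathbb E\|f\|_\infty^2\le Cd$.

Finally, we have
$$x\in A_\epsilon(f)\ \Longrightarrow\ B(x,\rho)\subseteq A_{2\epsilon+\Omega(x,\rho)}(f),\qquad\Omega(x,\rho):=\sum_is_i\min\Big\{4,\frac{\rho^2}{r_i^2}\Big\}\sup_{B(x,\rho)}\phi_i.\tag{7}$$
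Indeed, if $y'$ is the geodesic reflection of $y\in B(x,\rho)$ through $x$, then $f(y)+f(y')\ge2f(x)-\Omega(x,\rho)$, while $f(y')\le\max f$. The same holds for partial sums of (4).

## 3 Upper Bound

A single algorithm, with two choices of parameters, covers both regimes.

**Theorem 1 (Upper Bound).** *Fix $\nu\neq2$ and $\ell,\sigma>0$. There is a constant $C$ such that, for all $d\ge2$ and $T\ge2$,*
$$R_T^*\le\sqrt{T\log T}\times\begin{cases}\exp\big(C\log^2d\big)&\text{if }0<\nu<2,\\[2pt] \exp\big(Cd^{1/(1+\nu)}\log^7d\big)&\text{if }\nu>2.\end{cases}$$

### 3.1 High-Level Description of the Algorithm

The algorithm keeps a list of balls that covers $x^*$, and halves their radius $w$ in each epoch. Subdividing a ball produces exponentially many smaller ones, so these must be compared without being sampled individually.

To keep the list short, we need to resolve differences of order $w^\alpha/\sqrt d$. About $d^p$ accurate measurements determine $f$ on a ball up to a residual of size $(w^2/p)^{\nu/2}$. Estimating $f$ pointwise therefore leads to $p$ being a power of $d$.

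However, the residual decorrelates beyond distance $w/\sqrt p$. Its *average* over $d^2$ well-separated points is already small enough when $p=O(\log d)$. We call such a set of points a *constellation*, and we score each ball by its best constellation. This loses almost nothing when $\nu<2$, because a rough path has a whole constellation of near-maximizers next to $x^*$. When $\nu>2$, we use single points instead.

> **Algorithm 1 (informal).** Start with one ball covering $D$, and repeat:
> 1. In each listed ball, sample so that every constellation average has small posterior variance.
> 2. Subdivide the listed balls.
> 3. Score each small ball by the posterior expectation of its best constellation average.
> 4. Discard the balls with low scores, and merge nearby survivors.

The full specification is in Appendix C. We count queries only, and make no claim of computational efficiency.

### 3.2 Auxiliary Lemmas

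The first lemma says that the near-maximizers are covered by few balls. The dimension enters only through the resolution, and no factor $e^{cd}$ appears in the count.

**Lemma 1.** *Let $\nu\ne2$. There is a constant $c_0>0$ such that, with $\epsilon(\rho,\tau):=c_0\rho^\alpha\psi(\tau)$, we have for all $\rho\in(0,1]$ and $\tau>0$ that*
$$\mathbb E\min\big\{N_\rho(A_{\epsilon(\rho,\tau)}(f)),\,e^\tau\big\}\le4e^{\tau/4}.$$
*In particular, this packing number reaches $e^\tau$ with probability at most $4e^{-3\tau/4}$.*

The second lemma is the source of the phase transition. For a rough prior, the near-maximizers become plentiful at a scale that is only a constant factor smaller.

**Lemma 2.** *Let $\nu<2$. There is a constant $\kappa\in(0,\frac18]$ such that the following holds for all $\rho\in(0,1]$ and $\tau\ge\log d$. With probability at least $1-Ce^{-\tau}$, the set $A_{\epsilon(\rho,\tau)/6}(f)\cap B(x^*,\rho)$ contains $d^2$ points that are $\kappa\rho$-separated.*

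These two lemmas are proved in Appendices A and B. The next two control the cost of sampling.

**Lemma 3.** *Fix a ball $B(z,w)$ and an integer $p\ge\nu+1$. There is a subspace of $L^2$ of dimension at most $(d+2)^p$ with the following property. The average of $f$ over any $K$ points of the ball that are $\rho$-separated has squared distance from the subspace at most*
$$C(w^2/p)^\nu\big(K^{-1}+e^{-cp\rho^2/w^2}+e^{-p}\big).$$

*Proof.* Let $S_0=p/(16w^2)$, and split $f$ into independent parts corresponding to $S>S_0$ and $S\le S_0$ in (3). The first part has variance at most $CS_0^{-\nu}$, and covariance at most $CS_0^{-\nu}e^{-cS_0\rho^2}$ at distances of $\rho$ or more. This gives the first two terms.

Approximate the second part by its Taylor polynomial of degree $p-1$ at $z$ in $\mathbb R^{d+1}$, and let the coefficients span the subspace. The corresponding remainder for $e^{\mathrm it}$ is at most $|t|^p/p!$. Hence the mean squared error at each point is at most
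$$\mathbb E[S^p;S\le S_0]\,\frac{w^{2p}(2p-1)!!}{(p!)^2}\le CS_0^{-\nu}\frac{(p/8)^p}{p!}\le CS_0^{-\nu}e^{-p}.\qquad\square$$

**Lemma 4.** *Let $\mathcal U\subset L^2$ be a compact set of centered, jointly Gaussian variables, all within distance $\eta$ of a subspace of dimension at most $m$. There exist $U_1,\dots,U_{2m}\in\mathcal U$ such that, after they are observed with independent Gaussian noise of variance at most $\eta^2$, every $U\in\mathcal U$ has conditional variance at most $5\eta^2$.*

*Proof.* It suffices to treat noise variance $\eta^2$. Choose the $U_i$ to maximize $\det(\eta^2\mathbf I+\Sigma)$, where $\Sigma$ is their covariance matrix. This matrix is the sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $2m\eta^2$. Its $m$ smallest eigenvalues therefore sum to at most $2m\eta^2$.

By convexity, $\mathrm{tr}(\eta^2\mathbf I+\Sigma)^{-1}\ge m/(3\eta^2)$. Some diagonal entry of the inverse, say the $i$-th, is thus at least $1/(6\eta^2)$. Its reciprocal equals $\eta^2$ plus the variance of $U_i$ given the other observations, so that variance is at most $5\eta^2$. If some $U\in\mathcal U$ had a larger variance given those observations, then replacing $U_i$ by $U$ would increase the determinant. $\square$

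### 3.3 Outline of Proof of Theorem 1

By Lemmas 3 and 4, measuring $2(d+2)^p$ constellations in a ball makes the posterior variance of all its constellations small. By (G1), the scores of exponentially many smaller balls are then accurate simultaneously. Lemma 2 ensures that a ball containing $x^*$ survives, and Lemma 1 ensures that few others do.

For $\nu>2$, we instead balance the list size $e^\tau$ against the cost $d^p$ per ball. Discarding in several passes reduces the union bound to about $e^\tau$ balls. The accuracy requirement then becomes $p^{-\nu/2}\sqrt\tau\lesssim\tau/\sqrt d$, and setting $p\approx\tau$ gives $\tau\approx d^{1/(1+\nu)}$.

In both cases, an epoch at radius $w$ takes about $w^{-2\alpha}$ queries of regret about $w^\alpha$ each, up to the dimension factor. Stopping at $w^\alpha\approx T^{-1/2}$ gives the theorem. Appendix C supplies the details.

## 4 Lower Bound

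For smooth priors, the regret per round stays within a factor $\log^\nu(dT)$ of its trivial order $\sqrt d$ for a stretched-exponential time.

**Theorem 2 (Lower Bound).** *For every $\nu>2$ there is $\ell_0(\nu)>0$ such that the following holds. For all $\ell\le\ell_0(\nu)$ and $\sigma>0$, there is a constant $c>0$ such that*
$$R_T^*\ge\frac{c\,T\sqrt d}{\log^\nu(dT)}\qquad\text{whenever }\log(dT)\le c\,d^{1/(1+\nu)}.$$

Taking the largest permitted $T$ gives $\log C_d=\Omega(d^{1/(1+\nu)})$. This matches Theorem 1 up to a polylogarithmic factor in $\log C_d$.

### 4.1 Reduction to a Search Among Peaks

Let $u=\sqrt{2d\log(1/\ell)}$. The starting point is that all high peaks are strongly concave.

**Lemma 5.** *Let $\nu>2$. There exist $a,\delta,\ell_0\in(0,1)$, depending only on $\nu$, such that the following holds for $\ell\le\ell_0$. We have $\mathbb E\max f\ge u/2$, and with probability at least $1-2e^{-d}$,*
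$$\nabla^2f(z)\preceq-\frac{u}{10\ell^2}\mathbf I\qquad\text{for all $z$ within distance $a\ell$ of }A_{\delta u}(f).$$

The proof is in Appendix D. We decrease $\ell_0$ if necessary so that $\log(1/\ell_0)\ge120$.

We now hide one fine level of $f$, and let a genie reveal everything else. Let $j$ be the least integer with $4^j\ge C_1\log(dT)$, for a large constant $C_1$. Put $r=r_j$ and $\gamma=s_j^2/8$. With independent copies $f_0,f_1$ of the prior, write
$$f=f^-+\sqrt\gamma f_1,\qquad f^-=\sqrt{1-\gamma}\,f_0=F+sg.$$
Here $g$ is the level-$j$ field of $f_0$, and $s^2=(1-\gamma)s_j^2\ge7\gamma$. The fields $F,g,f_1$ are independent.

By (6) and (G1), each of the bounds $\|g\|_\infty\le C\sqrt{dj}$ and $\|f_1\|_\infty\le C\sqrt d$ fails with probability at most $e^{-d}$. Choose $\epsilon=C_2s\sqrt{dj}$, with $C_2$ independent of $C_1$, so that these bounds imply
$$2s\|g\|_\infty\le\epsilon/4,\qquad\sqrt\gamma\|f_1\|_\infty\le\epsilon/4.\tag{8}$$

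Let $\mu=u/(20\ell^2)$. Since $\nu>2$, we have $\epsilon/\sqrt d=O(r^\nu\sqrt j)=o(r^2)$ as $j\to\infty$. Together with (5), this lets us fix $C_1$ so large that
$$4\epsilon\le\delta u,\qquad\frac{4\epsilon}\mu\le\Big(\frac r8\Big)^2,\qquad r\le\frac{a\ell}2,\qquad k_j\le\min\Big\{\frac12,\frac{\sigma}{2d\sqrt T}\Big\}\ \text{ at distances}\ge\frac{a\ell}5.\tag{9}$$

Let $v_1,\dots,v_n$ be a maximal $(a\ell/2)$-separated subset of $A_\epsilon(F)$, chosen as a function of $F$. By (2), $n\le C^d$. Define the disjoint balls $V_i=B(v_i,r/4)$, their union $V$, and
$$W(x)=\begin{cases}g(v_i)&x\in V_i,\\0&x\notin V.\end{cases}$$
We think of $sW$ as a hidden bonus attached to each peak.

### 4.2 Auxiliary Lemmas

The bonuses contribute substantially to the maximum, but no algorithm can find a large one.

**Lemma 6.** *We have $\mathbb E\sup_D(f-sW)\le\mathbb E\max f-\gamma u/8+C\sqrt{dj}\,e^{-d/2}$.*

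**Lemma 7.** *For every algorithm and every $t\le T$, we have $\mathbb E\,W(x_t)\le C\sqrt{\log(2T)}$.*

Lemma 6 is proved in Appendix E, and Lemma 7 in Section 4.4.

### 4.3 Proof of Theorem 2

Since $f(x_t)\le\sup_D(f-sW)+sW(x_t)$, the two lemmas give
$$\mathbb E[\max f-f(x_t)]\ge\frac{\gamma u}8-Cs\sqrt{\log(2T)}-C\sqrt{dj}\,e^{-d/2}.$$
Here $\gamma\asymp s^2\asymp\log^{-\nu}(dT)$ and $u\asymp\sqrt d$. Suppose that $\log(dT)\le cd^{1/(1+\nu)}$ with $c$ sufficiently small. Then the second term is at most a quarter of the first. The same condition forces $d$ to be large, so the third term is also at most a quarter of the first. Summing over $t$ proves the theorem. $\square$

### 4.4 Proof of Lemma 7

Condition on $F$, $f_1$ and the algorithm's internal randomness. Let $E_i$ be the event that one of the first $T$ queries falls in $B(v_i,a\ell/5)$. These balls are disjoint and contain the $V_i$, so $\sum_i\mathbb P[E_i]\le T$.

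Fix $i$, let $X=g(v_i)$, and write $g=Xk_j(v_i,\cdot)+g^\perp$ with $g^\perp$ independent of $X$. Stop the run at time $T$, or just before the first observation from $B(v_i,a\ell/5)$ is received. The stopped history determines $E_i$.

Let $\mathbb Q$ be the law under which this history is generated with an independent copy $X'$ in place of $X$. Under $\mathbb Q$, the event $E_i$ is independent of $X$ and has probability $\mathbb P[E_i]$. By (9), the replacement changes the mean of each observation by at most $\sigma|X-X'|/(2d\sqrt T)$. Applying the Gaussian moment generating function to one observation at a time, we see that $L=d\mathbb P/d\mathbb Q$ satisfies
$$\mathbb E_{\mathbb Q}L^d\le\mathbb E\,e^{(X-X')^2/8}=\sqrt2.$$
Hölder's inequality with exponents $d$ and $d/(d-1)\le2$ now gives, for $\lambda>0$,
$$\mathbb E[e^{\lambda X}\mathbf 1_{E_i}]\le2e^{\lambda^2}\,\mathbb P[E_i]^{1-1/d}.$$
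Summing over $i$ and using concavity,
$$\mathbb E\,e^{\lambda W(x_t)}\le1+2e^{\lambda^2}n^{1/d}T\le CTe^{\lambda^2}.$$
Jensen's inequality with $\lambda=\sqrt{\log(2T)}$ completes the proof. $\square$

## 5 Conclusion and Discussion

On the sphere, the dimension factor multiplying $\sqrt{T\log T}$ is at most quasi-polynomial for $\nu<2$. For $\nu>2$ and small lengthscales, it is stretched-exponential with exponent $1/(1+\nu)$.

The proofs suggest a simple explanation. A smooth peak is essentially one point, so fine-scale randomness shifts its height by an amount that is costly to learn without visiting it. A rough peak consists of many nearly tied points, so this randomness averages out and the height can be predicted from coarse information.

Several questions remain. We do not classify $\nu=2$, and we do not know whether the quasi-polynomial factor is necessary for $\nu<2$. Our threshold $\ell_0$ is very small and our constants are large, so the results do not say at which dimensions the reversal becomes visible in practice. Finally, (7) uses the absence of a boundary, and an extension to the cube would need to handle maximizers on its faces.

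---

# Supplementary Material

## A Proof of Lemma 1

We first show that if a level is not too large at the maximizer, then there are few near-maximizers at its scale. We then establish this hypothesis at every level by induction.

For a possibly random set $A$, let $\mathrm{wid}_j(A)=\mathbb E'\sup_Ag'$. Here $g'$ is a fresh copy of $g_j$, and $\mathbb E'$ averages over $g'$ only.

**Lemma 8.** *Let $F$ be a continuous random function independent of $g_j$, and let $b>0$ and $H\ge1$. Suppose that for every $b'\in[b,2b]$, the maximizer $\tilde x$ of $F+b'g_j$ satisfies*
$$\mathbb P[g_j(\tilde x)>H\sqrt q]\le e^{-q}\qquad\text{for all }q\ge d.$$
*Then the following hold for $A=A_\epsilon(F+bg_j)$ and all $\tau>0$.*

*(a) If $\epsilon\le b\psi(\tau)/H$, then $\mathbb P[\mathrm{wid}_j(A)>4\sqrt\tau]\le2e^{-\tau}$.*

*(b) If $\rho\le r_j$ and $\epsilon\le cb(\rho/r_j)^2\psi(\tau)/H$, then $\mathbb E\min\{N_\rho(A),e^\tau\}\le4e^{\tau/4}$.*

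*Proof.* Fix $a>0$ and $0<v\le a^2$, and put $\lambda=\psi(v)/(aH)\le1$. The fields
$$\tilde g=\frac{g_j+\lambda g'}{\sqrt{1+\lambda^2}},\qquad g''=\frac{g'-\lambda g_j}{\sqrt{1+\lambda^2}}$$
are independent copies of $g_j$. Let $\tilde x$ be the maximizer of $F+bg_j+\lambda bg'=F+b\sqrt{1+\lambda^2}\,\tilde g$. Comparing the value at $\tilde x$ with the values on $A$ gives
$$\sup_Ag'\le\frac\epsilon{\lambda b}+g'(\tilde x)=\frac\epsilon{\lambda b}+\frac{\lambda\tilde g(\tilde x)+g''(\tilde x)}{\sqrt{1+\lambda^2}}.$$

Given $(F,\tilde g)$, the variable $g''(\tilde x)$ is standard normal. By hypothesis, $\tilde g(\tilde x)_+$ is stochastically dominated by $H(\sqrt d+\sqrt Y)$, where $Y$ is a unit exponential variable. Moreover,
$$a\lambda H(\sqrt d+\sqrt Y)=\psi(v)(\sqrt d+\sqrt Y)\le\tfrac32v+\tfrac12Y.$$
Since $\mathbb Ee^{Y/2}=2$, it follows that
$$\mathbb E\sup_{x\in A}e^{ag'(x)-a^2/2}\le2\exp\Big(\frac{a^2H\epsilon}{b\psi(v)}+\frac{3v}2\Big).\tag{10}$$

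For (a), take $v=a^2=\tau$. Jensen's inequality gives $\mathbb E\exp(\sqrt\tau\,\mathrm{wid}_j(A))\le2e^{3\tau}$, and Markov's inequality gives the claim.

For (b), (5) provides $\delta\le1$ with $\delta\asymp\rho/r_j$ that lower bounds the increments of $g'$ at distances of $\rho$ or more. Take $a^2=8\tau/\delta^2$ and $v=\tau/10$. If $\epsilon\le b\delta^2\psi(\tau)/(800H)$, then the right side of (10) is at most $2e^{\tau/4}$.

Now condition on $A$, and pick $n=\min\{N_\rho(A),\lceil e^\tau\rceil\}$ points $y_1,\dots,y_n\in A$ that are $\rho$-separated. Let $\mathbb P_i$ be the law of $g'$ tilted by $e^{ag'(y_i)-a^2/2}$. Under $\mathbb P_i$, the difference $g'(y_i)-g'(y_l)$ is $N(a\delta_{il}^2/2,\delta_{il}^2)$ for some $\delta_{il}\ge\delta$. It is therefore nonpositive with probability at most $\frac12e^{-a^2\delta^2/8}=\frac12e^{-\tau}$. Hence
$$\mathbb E'\sup_{x\in A}e^{ag'(x)-a^2/2}\ge\sum_{i=1}^n\mathbb P_i\big[g'(y_i)>g'(y_l)\text{ for all }l\ne i\big]\ge\frac n2.$$
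Combining this with (10) proves (b). $\square$

A union bound over $D$ only gives $g_j(x^*)\lesssim\sqrt{d(j+1)}$, and we must remove the dependence on $j$. We do so for the larger quantity
$$\Phi_j(x)=\sup_{z\in D}\frac{\phi_j(z)}{(1+\mathrm{dist}(x,z)/r_j)^{\nu/2}}.$$
The bound (6) also holds for $\Phi_j$. Indeed, the $2^nr_j$-neighborhood of $V$ is covered by $e^{3(n+1)q}$ balls of radius $r_j$. We apply (6) to each such neighborhood, and the denominator absorbs the resulting factor $\sqrt{n+1}$.

**Lemma 9.** *There is a constant $H$ with the following property. Let $h=G+\sum_{i\le j}b_ig_i$, where $G$ is continuous and independent of $(g_0,\dots,g_j)$. Suppose that $b_i\in[s_i/2,s_i]$ for $i<j$, and that $b_j\in[s_j/2,2s_j]$. Then the maximizer $\tilde x$ of $h$ satisfies*
$$\mathbb P[\Phi_j(\tilde x)>H\sqrt q]\le e^{-q}\qquad\text{for all }q\ge d.$$

*Proof.* We use induction on $j$. The value $H\ge e$ is fixed below, and the other constants do not depend on it. Let $F=h-b_jg_j$, let $y$ be its maximizer, and let $A=A_\epsilon(F)$ with $\epsilon=6H\sqrt q\,s_j$. Both $y$ and $A$ are independent of $g_j$.

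Let $J=\lceil C\log H\rceil$, and first suppose that $j\ge J$. The induction hypothesis allows us to apply Lemma 8(b) to $F$ at level $j-J$, with $\rho=r_{j-J}$ and $\tau=4q$. Its condition on $\epsilon$ holds if the constant in $J$ is large, because $\psi(4q)\ge\sqrt q$ and $s_j/s_{j-J}\le C2^{-J\nu}$. Thus, except with probability $4e^{-3q}$, the set $A$ is covered by $e^{4q}$ balls of radius $r_{j-J}$. By (2), it is then covered by $e^{Cq\log H}$ balls of radius $r_j$. If $j<J$, this last covering bound holds for all of $D$.

Apply (6) for $\Phi_j$ conditionally on $F$. Except with a further probability $e^{-3q}$,
$$\sup_A\Phi_j\le C\sqrt{q\log H}\le H\sqrt q,$$
where we fix $H$ large enough for the last step. Also, $g_j(y)\ge-H\sqrt q$ except with probability $e^{-3q}$.

Suppose that these events hold and that $\Phi_j(\tilde x)\le2H\sqrt q$. Then
$$F(y)-F(\tilde x)\le b_j\big(g_j(\tilde x)-g_j(y)\big)\le\epsilon,$$
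so $\tilde x\in A$, and hence $\Phi_j(\tilde x)\le H\sqrt q$. We have shown that
$$\mathbb P\big[H\sqrt q<\Phi_j(\tilde x)\le2H\sqrt q\big]\le6e^{-3q}.$$
Summing this over $q,4q,16q,\dots$ gives at most $7e^{-3q}\le e^{-q}$, which closes the induction. $\square$

By Lemma 9, Lemma 8 applies to $f$ at every level. It also applies after any amplitudes $s_i$ in (4) are reduced by factors of at most two. Lemma 1 now follows from Lemma 8(b), using the level $j$ with $r_{j+1}<\rho\le r_j$ if $\nu<2$, and level $0$ if $\nu>2$. $\square$

## B Proof of Lemma 2

We prove the following statement for all $j$ above some constant.

> $(*)$ With probability at least $1-Ce^{-\tau}$, the set $A_{Cr_j^\nu\psi(\tau)}(f)\cap B(x^*,Cr_j)$ contains $d^2$ points that are $cr_j$-separated.

The lemma follows on taking $r_j$ to be a sufficiently small constant multiple of $\rho$, up to a factor of two. We distinguish the cases $\tau>c_1d$ and $\tau\le c_1d$, where the small constant $c_1$ is determined by the second case.

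**Large $\tau$.** Suppose that $\tau>c_1d$. By Lemma 9, with probability at least $1-Ce^{-\tau}$ we have $\Phi_i(x^*)\le H\sqrt{d+\tau+|i-j|}$ for all $i$. On this event,
$$\Omega(x^*,r_j)\le Cr_j^\nu\Big(\sum_{i\le j}2^{-(j-i)(2-\nu)}\Phi_i(x^*)+\sum_{i>j}2^{-(i-j)\nu/2}\Phi_i(x^*)\Big)\le Cr_j^\nu\sqrt{d+\tau}\le Cr_j^\nu\psi(\tau).$$
By (7), the whole ball $B(x^*,r_j)$ is near-optimal at the required accuracy. By (2), it contains $4^d\ge d^2$ points that are $(r_j/8)$-separated.

From now on, we assume that $\log d\le\tau\le c_1d$.

**Some nearby level is large at $x^*$.** We claim that there are constants $J_1$ and $\beta>0$ such that, with probability at least $1-Ce^{-cd}$, one of the events
$$E_i=\{\beta\sqrt d\le g_i(x^*)\le H\sqrt d\},\qquad j\le i\le j+J_1,$$
occurs. Each estimate in this step fails with probability at most $Ce^{-cd}$.

Let $F=\sum_{i<j}s_ig_i$, let $y$ be its maximizer, and let $l=j+J_0$ for a constant $J_0$. Lemma 9 gives $\Phi_i(y)\le H\sqrt{d+j-i}$ for all $i<j$. Applying (7) to $F$, we get
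$$F\ge\max F-C4^{-J_0}r_j^\nu\sqrt d\qquad\text{on }B(y,r_l).$$

Let $z$ maximize $g_l$ on this ball. The ball is independent of $g_l$, and it contains $2^d$ points that are $(r_l/4)$-separated. By (5), (G2) and (G1), we have $g_l(z)\ge c\sqrt d$. Therefore
$$F(z)+s_lg_l(z)\ge\max F+\big(c2^{-J_0\nu}-C4^{-J_0}\big)r_j^\nu\sqrt d.$$
Since $\nu<2$, we can fix $J_0$ so that the bracket is a positive constant, which we denote by $4c_2$.

Given $(F,g_l)$, the remaining levels contribute to $f(z)$ a centered Gaussian of variance at most $Cr_j^{2\nu}$. Hence $\max f\ge\max F+2c_2r_j^\nu\sqrt d$, which implies
$$\sum_{i\ge j}s_ig_i(x^*)\ge2c_2r_j^\nu\sqrt d.$$

Lemma 9 also gives $|g_i(x^*)|\le H\sqrt{d+i-j}$ for all $i\ge j$. For a large constant $J_1$, the levels $i>j+J_1$ therefore contribute at most $c_2r_j^\nu\sqrt d$. Since $\sum_{i\ge j}s_i\le Cr_j^\nu$, one of the levels $j\le i\le j+J_1$ has $g_i(x^*)\ge\beta\sqrt d$. The upper bound in $E_i$ follows from Lemma 9 with $q=d$, and the claim is proved.

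For small $c_1$ we have $e^{-cd}\le e^{-\tau}$. It therefore suffices to fix $i\in[j,j+J_1]$ and prove the conclusion of $(*)$ on $E_i$, outside an event of probability $Ce^{-\tau}$. We do not condition on $E_i$. Each estimate below fails with unconditional probability at most $Ce^{-\tau}$.

**Splitting off part of level $i$.** Let $\lambda=(7/\beta)\sqrt{\tau/d}$, which is at most $\frac12$ for small $c_1$. Let $\hat g$ be a fresh copy of $g_i$, and set
$$g'=\lambda g_i+\sqrt{1-\lambda^2}\,\hat g,\qquad f^-=f-\lambda s_ig'.$$
Then $g'$ is a copy of $g_i$ that is independent of $f^-$. The field $f^-$ has the form (4) with $s_i$ replaced by $\sqrt{1-\lambda^2}s_i$, so Lemma 8 applies to it at every level.

Let $y^-$ maximize $f^-$. Both $\hat g(x^*)$ and $g'(y^-)$ are standard normal, so we may assume that they are at most $2\sqrt\tau$ in absolute value. On $E_i$, this gives
$$5\sqrt\tau\le g'(x^*)\le C\sqrt\tau.\tag{11}$$
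Since $f^-(y^-)-f^-(x^*)\le\lambda s_i(g'(x^*)-g'(y^-))$ and $\lambda\sqrt\tau\asymp\psi(\tau)$, we obtain
$$x^*\in A^-:=A_\epsilon(f^-),\qquad\text{where }\epsilon=Cr_j^\nu\psi(\tau).$$

**Three properties of $A^-$.** We apply Lemma 8 at three levels, using that $\psi(\tau')\asymp\tau'/\sqrt d$ for $\tau'\le d$.

1. Apply part (b) at level $j-J_2$, for a large constant $J_2$, with parameter $2\tau$. It shows that $A^-$ is covered by at most $e^{2\tau}$ balls of radius $r_{j-J_2}$. We choose these balls as a function of $f^-$, and call their intersections with $A^-$ *pieces*.

2. Apply part (a) at level $i$ with parameter $C\tau$. Together with (G1), it gives $\sup_{A^-}|g'|\le C\sqrt\tau$. As $x^*\in A^-$, it follows that $A^-\subseteq A_{C\epsilon}(f)$.

3. Apply part (a) at level $l=j+J_3$, where $J_3\ge J_1$, with parameter $C2^{J_3\nu}\tau$. It gives $\mathrm{wid}_l(A^-)\le C2^{J_3\nu/2}\sqrt\tau$. On any ball $B$ of radius $r_l$, (5) shows that the increments of $g'$ are at most $C2^{-J_3}$ times those of $g_l$. By (G2),
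$$\mathbb E'\sup_{A^-\cap B}g'\le C2^{-J_3(1-\nu/2)}\sqrt\tau\le\sqrt\tau.$$
The last step holds for a large constant $J_3$, again because $\nu<2$.

We now fix $c_1$ small enough for the earlier requirements, and so that all three parameters are at most $d$.

**Completion of the proof.** Call a piece *poor* if it does not contain $d^2$ points that are $r_l$-separated. The poor pieces are covered by at most $e^{2\tau}d^2\le e^{4\tau}$ sets $A^-\cap B$, where the balls $B$ have radius $r_l$ and are determined by $f^-$. By property 3 and (G1), the conditional probability that $g'$ reaches $5\sqrt\tau$ on one of these sets is at most $e^{4\tau}e^{-8\tau}$.

Outside this event, (11) shows that $x^*$ lies in a piece that is not poor. This piece has diameter at most $2r_{j-J_2}$, and by property 2 it lies in $A_{C\epsilon}(f)$. This proves $(*)$. $\square$

## C Proof of Theorem 1 (Upper Bound)

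**Parameters.** Let $C_*$ be a large constant, and set:

| | Constellation size $K$ | Passes $I$ | $\theta$ | $p$ |
|---|---|---|---|---|
| $\nu<2$ | $d^2$ | $1$ | $1+\log d$ | $\lceil C_*\log d\rceil$ |
| $\nu>2$ | $1$ | $1+\lceil\log_2\log_2d\rceil$ | $d^{1/(1+\nu)}$ | $\lceil C_*\theta(I6^{4I})^{1/\nu}\rceil$ |

Let $m=(d+2)^p$, $w_n=\pi2^{-n}$ and $\rho_n=w_n/(2\cdot6^I)$. Let $n^*$ be the least $n$ with $Tw_n^{2\alpha}\le1$. For $n<n^*$, define $\tau_n=\theta+\log(Tw_n^{2\alpha})$ and
$$\tau_{n,0}=6I(d+\tau_n),\qquad\tau_{n,i}=\sqrt{\tau_n\tau_{n,i-1}}\quad(0<i<I),\qquad\tau_{n,I}=\tau_n,$$
$$\Delta_{n,i}=\frac{\epsilon(\rho_n,\tau_{n,i})}6,\qquad\eta_n^2=\min_{1\le i\le I}\frac{\Delta_{n,i}^2}{20\,\tau_{n,i-1}}.$$

In epoch $n$, a *constellation* is a set of $K$ points that are $\kappa\rho_n$-separated. For $K=1$, it is simply a point. By (2), every ball of radius $\rho_n$ contains a constellation.

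We first check that Lemma 4 applies with $\eta=\eta_n$ to the constellation averages in any ball of radius $2w_n$.

- If $\nu<2$, then $\tau_n\ge1$ gives $\eta_n^2\ge cw_n^{2\nu}/d^2$. For large $C_*$, the bound in Lemma 3 is at most $Cw_n^{2\nu}p^{-\nu}d^{-2}\le\eta_n^2$.
- If $\nu>2$, then $\tau_{n,0}/\tau_n\le12Id/\theta$, and hence $\tau_{n,I-1}/\tau_n=(\tau_{n,0}/\tau_n)^{2^{1-I}}\le C$. It follows that $\tau_{n,i}^2/\tau_{n,i-1}\ge c\tau_n$ for all $1\le i\le I$. Since $d+\tau_{n,i}\le2\tau_{n,0}$, we get $\eta_n^2\ge cw_n^46^{-4I}\theta/(Id)$. The bound in Lemma 3 is at most $Cw_n^4p^{-\nu}$. This is at most $\eta_n^2$ for large $C_*$, because $\theta^{-\nu}=\theta/d$.

In both cases, $\eta_n^{-2}\le d^Cw_n^{-2\alpha}$.

> **Algorithm 2 (full description).** Let $Z_0$ consist of one arbitrary point. For $n=0,\dots,n^*-1$:
>
> 1. For each $z\in Z_n$, choose $2m$ constellations in $B(z,2w_n)$ as in Lemma 4. Query each of their points $\lceil\sigma^2/\eta_n^2\rceil$ times.
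> 2. Let $Z$ be the union, over $z\in Z_n$, of maximal $\rho_n$-separated subsets of $B(z,w_n)$.
> 3. For $i=1,\dots,I$, with $\rho=6^{i-1}\rho_n$:
>    - For $z\in Z$, let $M(z)$ be the largest average of $f$ over a constellation in $B(z,2\rho)$. Compute its posterior expectation $\overline M(z)$.
>    - Keep those $z$ with $\overline M(z)\ge\max_Z\overline M-3\Delta_{n,i}$.
>    - Replace $Z$ by a maximal $5\rho$-separated subset of the points kept.
> 4. Set $Z_{n+1}=Z$.
>
> Afterwards, query one point of $Z_{n^*}$ repeatedly.

We analyze the untruncated run, of which the actual run consists of the first $T$ queries.

**Successful epochs.** We call epoch $n$ *successful* if the following hold:

- (S1) Some constellation in $B(x^*,\rho_n)$ has average at least $\max f-\Delta_{n,I}$.
- (S2) For $i=1,\dots,I$, we have $N_{\rho_n}(A_{6\Delta_{n,i}}(f))<e^{\tau_{n,i}}$.
- (S3) In every pass $i$ that starts with $|Z|\le e^{\tau_{n,i-1}}$, we have $|M(z)-\overline M(z)|\le\Delta_{n,i}$ for all $z\in Z$.

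Lemma 2 controls (S1) when $\nu<2$, and the point $x^*$ itself satisfies it when $\nu>2$. Lemma 1 controls (S2).

For (S3), condition on the history after step 1. This history determines all the lists in the epoch. The posterior is the usual GP posterior for the realized queries, and extra observations only reduce variances. Every constellation considered in step 3 lies in one of the balls of step 1, so its average has posterior variance at most $5\eta_n^2$. By (G1) and a union bound, pass $i$ violates (S3) with probability at most
$$2e^{\tau_{n,i-1}}\exp\Big(-\frac{\Delta_{n,i}^2}{10\eta_n^2}\Big)\le2e^{-\tau_n}.$$
Altogether,
$$\mathbb P[\text{epoch $n$ fails}]\le CIe^{-3\tau_n/4}\le CI\,(Tw_n^{2\alpha})^{-3/4}.\tag{12}$$

**The invariant.** Let $\mathcal S_n$ be the event that all epochs before $n$ are successful. We claim that on $\mathcal S_n$, the maximizer $x^*$ is within $w_n$ of $Z_n$. For $n\ge1$, we further claim that every point of $Z_n$ is within $w_n$ of $A_{6\Delta_{n-1,I}}(f)$, and that
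$$|Z_n|\le N_{\rho_{n-1}}\big(A_{6\Delta_{n-1,I}}(f)\big)<e^{\tau_{n-1}}.\tag{13}$$

The claim is trivial for $n=0$. Assume it for $n$, and suppose that epoch $n$ is successful. Since $\tau_{n-1}\le\tau_n+3$, (2) shows that after step 2,
$$|Z|\le e^{\tau_n+3}6^{(I+1)d}\le e^{\tau_{n,0}}.$$
Also, $x^*$ is within $\rho_n$ of $Z$.

Now suppose that pass $i$ starts with $|Z|\le e^{\tau_{n,i-1}}$, and with $x^*$ within $\rho$ of some $z^*\in Z$. Write $\Delta=\Delta_{n,i}\ge\Delta_{n,I}$. By (S1) and (S3),
$$\overline M(z^*)\ge\max f-2\Delta,\qquad\max_Z\overline M\le\max f+\Delta.$$
Thus $z^*$ is kept, and $x^*$ is within $6\rho$ of the new list.

Every point $z$ that is kept has $M(z)\ge\max f-6\Delta$, so $B(z,2\rho)$ contains a point of $A_{6\Delta}(f)$. For centers that are $5\rho$-separated, these points are $\rho$-separated. By (S2), the new list has size at most $N_{\rho_n}(A_{6\Delta}(f))<e^{\tau_{n,i}}$. Since $6^I\rho_n=w_{n+1}$, the claim for $n+1$ follows after $I$ passes.

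**Epoch lengths.** Epoch $n$ takes $T_n=2mK\lceil\sigma^2/\eta_n^2\rceil\,|Z_n|$ queries. By (13) and Lemma 1, $\mathbb E[|Z_n|\mathbf 1_{\mathcal S_n}]\le Ce^{\tau_n/4}$. Hence
$$\mathbb E[T_n\mathbf 1_{\mathcal S_n}]\le d^Cme^{\theta}\,w_n^{-2\alpha}(Tw_n^{2\alpha})^{1/4}.\tag{14}$$

**Instant regret.** By (6), there is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which $\sup_D\phi_i\le C\sqrt{d(i+1)+\log T}$ for all $i$. Since $\nu\ne2$ and $n^*\le C\log T$, summing the series in (7) gives, on $\mathcal G$,
$$\Omega(x,3w_n)\le Cw_n^\alpha\sqrt{d\log T}\qquad\text{for all }x\in D,\ n\le n^*.$$

Whether or not later epochs succeed, every query from the start of epoch $n$ onward lies within $2w_n$ of $Z_n$. This is because $Z_{l+1}$ lies within $w_l$ of $Z_l$, and epoch $l$ only queries within $2w_l$ of $Z_l$. We also have $\Delta_{n-1,I}\le Cw_n^\alpha\sqrt{d\log T}$ for $n\geq 1$. The invariant and (7) now show that, on $\mathcal G\cap\mathcal S_n$, each of these queries has instant regret at most
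$$Cw_n^\alpha\sqrt{d\log T}.$$
For $n=0$, this follows by applying (7) at $x^*$. For $n=n^*$, it covers the final phase.

**Completion of the proof.** By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $C\sqrt d$ to $\mathbb E[R_T]$. On $\mathcal G$, we charge all queries after the first failed epoch to that epoch. This gives
$$\mathbb E[R_T]\le C\sqrt d+C\sqrt{d\log T}\,\Big(Tw_{n^*}^\alpha+\sum_{n<n^*}w_n^\alpha\big(\mathbb E[T_n\mathbf 1_{\mathcal S_n}]+T\,\mathbb P[\text{epoch $n$ fails}]\big)\Big).$$
By (12) and (14), the $n$-th summand is at most $d^Cme^\theta T^{1/4}w_n^{-\alpha/2}$. The definition of $n^*$ gives $\sum_{n<n^*}w_n^{-\alpha/2}\le CT^{1/4}$ and $Tw_{n^*}^\alpha\le\sqrt T$. Therefore
$$\mathbb E[R_T]\le d^C(d+2)^pe^\theta\sqrt{T\log T}.$$
Finally, $p$ and $\theta$ are $O(\log d)$ if $\nu<2$, and they are $O(d^{1/(1+\nu)}\log^6d)$ if $\nu>2$. $\square$

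## D Proof of Lemma 5

In this appendix, $C_\nu$ depends only on $\nu$. Note that $u/\sqrt d\to\infty$ as $\ell\to0$, uniformly in $d$.

Let $Q(z,v)=\ell^2\nabla^2f(z)[v,v]$ for unit tangent vectors $v$ at $z$. In the spectral representation (3), it corresponds to
$$-\ell^2\big(\langle\omega,v\rangle^2+\mathrm i\langle\omega,z\rangle\big)e^{\mathrm i\langle\omega,z\rangle}.$$
The one-dimensional marginals of $\ell\omega$ do not depend on $(\ell,d)$, and they have finite moments of every order below $2\nu$. Thus, for $\ell\le1$, we have $\mathrm{Var}\,Q\le C_\nu$. Moreover, $Q$ is locally $L^2$-Hölder in $(z/\ell,v)$, with exponent $\min\{1,(\nu-2)/2\}$ and constant $C_\nu$.

Since $\ell^2\mathbb ES=\nu/(\nu-1)\in(1,2)$, we also have
$$\mathrm{Cov}\big(f(z),Q(z,v)\big)\le-1,\qquad\mathbb E(f(x)-f(z))^2\le2\|x-z\|^2/\ell^2.\tag{15}$$
We can therefore choose $a$ so that $\mathrm{Cov}(f(x),Q(z,v))\le-\frac12$ whenever $\mathrm{dist}(x,z)\le a\ell$. On such triples $(x,z,v)$, consider the process $Y=f(x)+20\delta\,Q(z,v)$. For small $\delta$,
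$$\mathrm{Var}\,Y\le1-20\delta+C_\nu\delta^2\le(1-5\delta)^2.$$

Cover $D$ by $(3\pi/\ell)^d$ balls of radius $\ell$. When $x$ ranges over one such ball, (G3) gives $\mathbb E\sup Y\le C_\nu\sqrt d$. By (G1) and a union bound, with probability at least $1-e^{-d}$,
$$\sup Y\le(1-5\delta)u+C_\nu\sqrt d\le(1-4\delta)u,\tag{16}$$
provided that $\ell_0$ is small.

Next, choose $L=L(\nu)$ so that $k\le\delta/4$ at distances of $L\ell$ or more. By (2), there are $n\ge(2L\ell)^{-d}$ points with this separation. By (G2), $\mathbb E\max f$ is at least $\sqrt{1-\delta/4}$ times the expected maximum of $n$ independent standard normals. The latter is $(1-o(1))\sqrt{2\log n}$ as $n\to\infty$. For small $\ell_0$, this gives $\mathbb E\max f\ge(1-\delta/2)u\ge u/2$. By (G1), we then have $\max f\ge(1-\delta)u$ with probability at least $1-e^{-d}$.

On both events, every $x\in A_{\delta u}(f)$ has $f(x)\ge(1-2\delta)u$. By (16), $Q(z,v)\le-u/10$ for all $z\in B(x,a\ell)$ and all unit tangents $v$. $\square$

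## E Proof of Lemma 6

Let $\mathcal E$ be the event that the Hessian bound of Lemma 5 holds for $f_0$ and that the first bound in (8) holds. This event is determined by $(F,g)$. Let $\mathcal E_1$ be the event that the second bound in (8) holds.

These events fail with total probability at most $4e^{-d}$. Each supremum whose expectation we restrict below has $L^2$ norm at most $C\sqrt{dj}$. Hence, inserting or removing their indicators changes an expectation by at most $C\sqrt{dj}\,e^{-d/2}$.

**Geometry of the peaks.** On $\mathcal E$, (8) and (9) give
$$A_\epsilon(F)\subseteq A_{2\epsilon}(f^-)\subseteq A_{\delta u}(f_0).$$
Therefore $\nabla^2f^-\preceq-\mu\mathbf I$ on each ball $B(v_i,a\ell)$, and these balls are geodesically convex. If $z_i$ maximizes $f^-$ on the $i$-th ball, then
$$f^-(x)\le f^-(z_i)-\frac\mu2\,\mathrm{dist}(x,z_i)^2\qquad\text{for }x\in B(v_i,a\ell).\tag{17}$$

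By (9), every point of $A_\epsilon(F)$ in this ball, including $v_i$, is within $r/8$ of $z_i$. It follows that $z_i\in V_i$ and $A_\epsilon(F)\subseteq V$. On $\mathcal E\cap\mathcal E_1$, we also have $\|f-sW-F\|_\infty\le\epsilon/2$, and hence
$$\sup_D(f-sW)=\sup_V(f-sW).\tag{18}$$

**First comparison.** Let $\xi_1,\dots,\xi_n$ be fresh independent standard normals, and write $\xi(x)=\xi_i$ on $V_i$. Let $\zeta\sim N(0,\mathbf I_{d+1})$ be independent of these.

Condition on $(F,g)$, and suppose that $\mathcal E$ holds. On $V$, the increments of $f_1$ are dominated by those of the process
$$x\mapsto\xi_i+\frac{\sqrt2}\ell\langle\zeta,x-z_i\rangle,\qquad x\in V_i.$$
Within one ball, this follows from (15). Between different balls, it follows from $\mathbb E(f_1(x)-f_1(y))^2\le2$.

Recall that $f-sW=f^--sW+\sqrt\gamma f_1$, and that $W$ is constant on each $V_i$. We apply (G2), then (17), and then the bound
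$$\frac{\sqrt{2\gamma}}\ell\langle\zeta,x-z_i\rangle-\frac\mu2\|x-z_i\|^2\le\frac{\gamma\|\zeta\|^2}{\mu\ell^2}.$$
This yields
$$\mathbb E\Big[\sup_V(f-sW)\,\Big|\,F,g\Big]\le\mathbb E\Big[\sup_V(f^--sW+\sqrt\gamma\,\xi)\,\Big|\,F,g\Big]+\frac{20\gamma(d+1)}u.\tag{19}$$
The last term is at most $15\gamma u/\log(1/\ell)\le\gamma u/8$.

**Second comparison.** Now condition on $F$ alone, which fixes the balls $V_i$. We have $f^--sW+\sqrt\gamma\,\xi=F+X$, where $X=s(g-W)+\sqrt\gamma\,\xi$ is a centered GP on $V$.

Within one ball, $X$ has the same increments as $sg$. By (5), $\|g(x)-W(x)\|_{L^2}\le\frac14$ on $V$. Points in different balls are at distance at least $a\ell/4$, so (9) gives $k_j\le\frac12$ there. For such points,
$$\mathbb E(X(x)-X(y))^2\le\frac{s^2}4+2\gamma\le s^2\le\mathbb E(sg(x)-sg(y))^2.$$
By (G2) and the bound $\mathbb E\max f\ge u/2$,
$$\mathbb E\sup_V(F+X)\le\mathbb E\max(F+sg)=\sqrt{1-\gamma}\;\mathbb E\max f\le\mathbb E\max f-\frac{\gamma u}4.\tag{20}$$

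Combining (18)–(20), and accounting for the exceptional events, we obtain
$$\mathbb E\sup_D(f-sW)\le\mathbb E\max f-\frac{\gamma u}8+C\sqrt{dj}\,e^{-d/2}.\qquad\square$$
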